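# How far growth-optimal trading can adapt to an unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayraktar and Huang found the largest asymptotic growth rate that can be guaranteed when the covariance $c$ of $d$ assets is only known to lie between two bounds. We determine how far this guarantee can be raised toward the rate of an investor who knows $c$, among models in which the laws of the prices are tight. One strategy earns a rate $\hat\lambda^c$, given by a variational formula, for all $c$ at once. For $d\ge2$, no strategy guarantees more than $\hat\lambda^c$ once $c$ may be altered on a set of arbitrarily small measure. We deduce that the informed rate can be attained without knowing $c$, whatever the bounds, if and only if the state space is convex and contains no plane. On $\mathbb R^d$, $d\ge2$, with bounds $(1+|x|^2)^{p/2}$ and $\kappa(1+|x|^2)^{p/2}$, $\kappa>1$, it can be attained if and only if $p\le2$ or $\kappa<d-1$.

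## 1. Introduction

This paper asks how much long-run growth an investor must give up because she does not know the covariance of the assets she trades. Prices move in a domain $E\subseteq\mathbb R^d$ with an unknown drift. For a given covariance function $c$, Kardaras and Robertson [17] showed that the best guaranteed growth rate is a generalized principal eigenvalue $\lambda^{*,c}$. Bayraktar and Huang [2] let $c$ range over the class $\mathcal C$ of covariances lying between two functions $\theta$ and $\Theta$. For convex $E$, they obtained the value $\lambda^*=\inf_{c\in\mathcal C}\lambda^{*,c}$. As a bound that is uniform in $c$, this cannot be raised. However, the covariance, unlike the drift, can be read off the price path. One may therefore hope for a *universal* strategy, which earns $\lambda^{*,c}$ whichever $c$ is the true one.

Later work on robust growth has mostly given the investor more information. Kardaras and Robertson [18] prescribe the covariance together with a limiting density, and identify the growth rate with a Donsker–Varadhan functional. This approach has been extended to long-only portfolios by Itkin and Larsson [15], and to stochastic factors by Itkin, Koch, Larsson and Teichmann [14] and Binkert, Itkin, Mangers Bastian and Teichmann [4]. The covariance function is an input in all of these papers. On the analytic side, generalized principal eigenvalues of convex operators on $\mathbb R^d$ were studied by Biswas and Roychowdhury [5].

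A second line of work starts from Cover's universal portfolio [7]. Wong [21], Cuchiero, Schachermayer and Wong [8], and Allan, Cuchiero, Liu and Prömel [1] average over nonparametric families of portfolios on the simplex. The average matches the best member of the family and, in suitable ergodic models, the log-optimal portfolio. We borrow this averaging device. These results do not decide whether $\lambda^{*,c}$ can be reached, since eigenfunctions have no common behavior near $\partial E$. To our knowledge, no obstruction that applies to all strategies has been found before.

We work with the *stable* models, under which the laws of the prices are tight in $E$; these belong to the class of models used in [2]. As there, growth is measured in probability. We show that the best adaptive rate is

$$
\hat\lambda^c=\inf_{\mu}\ \sup_{\eta}\ \int_E-\frac{\operatorname{Tr}(cD^2\eta)}{2\eta}\,d\mu .
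$$

Here $\mu$ ranges over the probability measures on $E$, and $\eta$ over the positive functions for which $F(x,D^2\eta)/\eta$ is bounded above, where $F$ is the Pucci operator of [2]. This is the formula of Donsker and Varadhan [10] with fewer test functions. A single strategy earns $\hat\lambda^c$ for every $c$. For $d\ge2$, it is max–min optimal over every subfamily of $\mathcal C$ that is open under changes on sets of small measure (Theorem 3.1).

We then compare $\hat\lambda^c$ with $\lambda^{*,c}$. Universal strategies exist for all bounds $\theta,\Theta$ exactly when $E$ is convex and contains no plane (Theorem 4.1). On the simplex and on the orthant, therefore, covariance uncertainty costs nothing. On any nonconvex domain, and on any domain containing a plane, suitable bounds force every strategy to earn an arbitrarily small fraction of the informed rate in some stable model. On $\mathbb R^d$, $d\ge2$, with power bounds, we find the exact threshold (Theorem 4.2). It involves the ellipticity ratio $d-1$, familiar from the Liouville theorem of Cutrì and Leoni [9].

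The obstruction arises as follows. A stable model spends little time near the boundary, but it may go there often. Changing the covariance far out can send the process back into the interior in negligible time, which removes the source of growth. Ordinarily this would lower $\lambda^{*,c}$ as well. But the change is needed only along the paths that prices actually follow, and for $d\ge2$ the drift can confine these paths to a set of very small measure. The eigenvalue hardly notices a change on such a set. Given a strategy, we choose the set at random and repeat the construction ever farther out. The resulting models have path-dependent drifts, and the derivatives of their covariances obey no uniform bound. Both features are permitted in [2].

Section 2 describes the market and states the problem. Section 3 identifies $\hat\lambda^c$ as the best adaptive rate, and Section 4 compares it with $\lambda^{*,c}$. Two probabilistic lemmas and the construction for nonconvex domains are in the appendices.

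### 1.1. Notation

- $\mathrm{Leb}$ is Lebesgue measure, and $\mathcal P(E)$ is the set of probability measures on $E$ with the weak topology.
- $C^2_+(E)$ is the set of strictly positive $C^2$ functions on $E$, with the topology of $C^2$ convergence on compact sets. It is separable and metrizable.
- A function $W:E\to[0,\infty)$ is *proper* if it is smooth and its sublevel sets are compact. For each tight subset of $\mathcal P(E)$ and each $\delta>0$, some proper $W$ satisfies $\int W\,d\mu\le\delta$ on that subset.
- A *domain* is a connected open set. A *plane* is a two-dimensional affine subspace.
- $X_{[s,t]}$ is the range of a path $X$ over $[s,t]$.

## 2. The set-up

Fix a domain $E\subseteq\mathbb R^d$, a point $x_0\in E$ and $\alpha\in(0,1]$. Choose bounded smooth domains $E_n$ with $x_0\in E_1$, $\bar E_n\subset E_{n+1}$ and $\bigcup_nE_n=E$. Unlike [2], we do not require them to be convex.

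**Assumption 2.1.** The bounds $\theta,\Theta$ belong to $C^{0,\alpha}_{\rm loc}(E)$ and satisfy $0<\theta<\Theta$.

**Definition 2.1.** A *covariance* is a $C^{1,\alpha}_{\rm loc}$ map from $E$ to the symmetric positive definite matrices. The class $\mathcal C$ consists of the covariances $c$ with $\theta I\le c\le\Theta I$.

For a covariance $c$, a symmetric matrix $S$ and $\eta\in C^2_+(E)$, put

$$
L^c\eta=\tfrac12\operatorname{Tr}(cD^2\eta),\qquad f^c_\eta=-\frac{L^c\eta}{\eta},\qquad F(x,S)=\sup_{\theta(x)I\le A\le\Theta(x)I}\tfrac12\operatorname{Tr}(AS).
$$

The eigenvalue $\lambda^*$ of [2] is the supremum of those $\lambda$ for which some $\eta\in C^2_+(E)$ satisfies $F(x,D^2\eta)+\lambda\eta\le0$.

### 2.1. Diffusions and their principal eigenvalues

Let $X$ be the coordinate process on the continuous paths in the one-point compactification of $E$, absorbed at the added point. Let $(\mathcal B_t)$ be its natural filtration and $(\mathcal F_t)$ the right-continuous enlargement. Write $\zeta_n$ for the exit time from $E_n$, and $\zeta=\lim_n\zeta_n$.

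We use the following standard facts; see [19, Chapters 1, 3 and 4], [3] and [12, Chapter 3]. Here $a$ is a covariance and $U\ge0$ is locally Lipschitz on $E$.

**(F1)** The generalized martingale problem for $L^a$ has a unique solution $(\mathbb Q^a_x)$, under which each $\zeta_n$ is finite. We write $\mathbb Q^a=\mathbb Q^a_{x_0}$. If $a=c$ on an open set $O$, then $\mathbb Q^a$ and $\mathbb Q^c$ agree on the $\mathcal B_T$-measurable subsets of $\{X_{[0,T]}\subset O\}$.

**(F2)** There are $\lambda_m(a,U)>0$ and $\varphi\in C^2(\bar E_m)$ such that $\varphi>0$ and $(L^a-U+\lambda_m(a,U))\varphi=0$ in $E_m$, while $\varphi=0$ and $\nabla\varphi\ne0$ on $\partial E_m$. This eigenvalue is nonincreasing in $m$ and nondecreasing in $U$.

**(F3)** Let $u\in C^2(E_m)\cap C(\bar E_m)$. If $u>0$ and $(L^a-U+\lambda)u\le0$ in $E_m$, then $\lambda_m(a,U)\ge\lambda$. If $u\le0$ on $\partial E_m$, $u$ is positive somewhere, and $(L^a-U+\lambda)u\ge0$ on $\{u>0\}$, then $\lambda_m(a,U)\le\lambda$.

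**(F4)** We have $\lambda_m(a,0)\downarrow\lambda^{*,a}$, and some $\eta^a\in C^2_+(E)$ solves $L^a\eta^a=-\lambda^{*,a}\eta^a$.

**(F5)** The diffusion killed at rate $U$ and on leaving $E_m$ has a continuous, strictly positive transition density on $(0,\infty)\times E_m\times E_m$.

### 2.2. Stable models and growth rates

Let $\Pi^c$ be the set of probabilities $\mathbb P$ such that $\mathbb P\ll\mathbb Q^c$ on each $\mathcal F_t$, $\mathbb P[\zeta<\infty]=0$, and the laws of $X_t$, $t\ge0$, are tight in $E$.

A predictable process $\pi$ is *admissible for $c$* if, under $\mathbb Q^c$, it is $X$-integrable on each $[0,\zeta_n]$ and $V^\pi=1+\int_0^\cdot\pi\cdot dX$ is positive on $[0,\zeta)$. Let $\mathcal V$ be the set of processes admissible for every $c\in\mathcal C$. It contains all the strategies of [2]. By [17, Lemma 1.3], the growth rate used there is

$$
g(\pi;\mathbb P)=\sup\Big\{\gamma:\ \lim_{t\to\infty}\mathbb P[V^\pi_t\ge e^{\gamma t}]=1\Big\}.
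$$

Suppose a probability $\mathsf R$ on $\mathcal B_T$ has density $Z$ with respect to $\mathbb Q^a$, $a\in\mathcal C$, and $\mathsf R[\zeta_m>T]=1$. Since $V^\pi_{\cdot\wedge\zeta_m}$ is a $\mathbb Q^a$-supermartingale,

$$
\mathsf R[V^\pi_T>KZ]\le1/K\qquad\text{for all }K>0,\ \pi\in\mathcal V.\tag{2.1}
$$

Each $\eta\in C^2_+(E)$ generates a wealth process, as in Fernholz [11]:

$$
V^\eta_t=\frac{\eta(X_t)}{\eta(x_0)}\exp\Big(-\frac12\sum_{i,j}\int_0^t\frac{\partial_{ij}\eta}{\eta}(X_s)\,d\langle X^i,X^j\rangle_s\Big).\tag{2.2}
$$

Quadratic covariation can be defined pathwise [16], so this definition does not involve $c$. Under $\mathbb Q^c$, the exponent equals $\int_0^tf^c_\eta(X_s)\,ds$, and Itô's formula gives $dV^\eta=V^\eta\nabla\log\eta(X)\cdot dX$.

### 2.3. The problem

For each $c\in\mathcal C$, the argument of [17, Theorem 2.1] gives

$$
\sup_{\pi\in\mathcal V}\inf_{\mathbb P\in\Pi^c}g(\pi;\mathbb P)=\inf_{\mathbb P\in\Pi^c}\sup_{\pi\in\mathcal V}g(\pi;\mathbb P)=\lambda^{*,c}.\tag{2.3}
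$$

Indeed, $V^{\eta^c}$ grows at rate $\lambda^{*,c}$ under every $\mathbb P\in\Pi^c$. Conversely, take $\varphi$ from (F2) with $U=0$. The density process $e^{\lambda_m(c,0)t}\varphi(X_{t\wedge\zeta_m})/\varphi(x_0)$ defines a model in $\Pi^c$, in which (2.1) bounds all growth rates by $\lambda_m(c,0)$.

**Definition 2.2.** A strategy $\pi\in\mathcal V$ is *universal* if $g(\pi;\mathbb P)\ge\lambda^{*,c}$ for all $c\in\mathcal C$ and $\mathbb P\in\Pi^c$.

We want to know when a universal strategy exists, and what can be guaranteed when it does not.

## 3. The max–min result

Let $\mathcal G\subset C^2_+(E)$ be such that $f^c_\eta$ is bounded below for each $\eta\in\mathcal G$. Define

$$
\lambda^c(\mathcal G)=\inf_{\mu\in\mathcal P(E)}\ \sup_{\eta\in\mathcal G}\int f^c_\eta\,d\mu .
$$

The main case is

$$
\mathcal H_j=\{\eta\in C^2_+(E):F(x,D^2\eta)\le j\eta\},\qquad\mathcal H=\bigcup_{j\in\mathbb N}\mathcal H_j,\qquad\hat\lambda^c=\lambda^c(\mathcal H).
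$$

For $c\in\mathcal C$ we have $L^c\eta\le F(x,D^2\eta)$. Hence $f^c_\eta\ge-j$ for $\eta\in\mathcal H_j$, and $\hat\lambda^c\ge\lambda^*\ge0$.

### 3.1. A strategy that attains $\hat\lambda^c$

This half of the argument is a Cover-type average, as in [7, 8, 21].

**Proposition 3.1.** *Let $\mathcal G=\bigcup_{j\in\mathbb N}\mathcal G_j\subset C^2_+(E)$ be nonempty. There is a strategy $\pi$, admissible for every covariance, with the following property. If $c$ is a covariance with $\inf_{\eta\in\mathcal G_j}\inf_Ef^c_\eta>-\infty$ for each $j$, then $g(\pi;\mathbb P)\ge\lambda^c(\mathcal G)$ for all $\mathbb P\in\Pi^c$.*

*Proof.* Choose a sequence $(\eta_k)$ in $\mathcal G$ containing a dense subset of each $\mathcal G_j$. Up to the time $\zeta_k\wedge\inf\{t:\operatorname{Tr}\langle X\rangle_t\ge k\}$, both $V^{\eta_k}$ and its integrand are bounded by a constant $C_k\ge1$. Take weights $w_k$ proportional to $2^{-k}/C_k$ and summing to one. By dominated convergence for stochastic integrals, $\sum_kw_kV^{\eta_k}=V^\pi$ for a process $\pi$ that is admissible for every covariance.

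Let $\gamma<\lambda^c(\mathcal G)$. The sets $\{\mu:\int f^c_{\eta_k}d\mu>\gamma\}$ are open, since each $f^c_{\eta_k}$ is continuous and bounded below. They cover $\mathcal P(E)$, by density and Fatou's lemma.

Given $\mathbb P\in\Pi^c$, take a proper $W$ with $\sup_t\mathbb E^{\mathbb P}W(X_t)\le1$. For $\varepsilon>0$, the set $\mathcal M=\{\mu:\int W\,d\mu\le1/\varepsilon\}$ is compact, so finitely many of the open sets cover it. With probability at least $1-2\varepsilon$, we have both $W(X_t)\le1/\varepsilon$ and $t^{-1}\int_0^t\delta_{X_s}ds\in\mathcal M$. On this event, (2.2) gives $\log V^\pi_t\ge\gamma t-C$, where $C$ does not depend on $t$. Hence $g(\pi;\mathbb P)\ge\gamma$. ∎

We write $\hat\pi$ for the strategy obtained from $\mathcal G_j=\mathcal H_j$.

### 3.2. Relation between $\hat\lambda^c$ and linear eigenvalues

For $c\in\mathcal C$ and a proper $W$, define

$$
\Lambda_W(c)=\sup_{j\in\mathbb N}\ \inf\big\{\lambda_m(a,W\wedge j):\ m\in\mathbb N,\ a\in\mathcal C,\ a=c\text{ on }E_j\big\}.
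$$

The infimum is nondecreasing in $j$. The covariance may thus be changed far out, while $W$ charges for the time spent there. The next proof adapts the selection and Harnack arguments of [2, Section 3].

**Lemma 3.1.** *If $c\in\mathcal C$ and $\ell>\hat\lambda^c$, then $\Lambda_W(c)\le\ell$ for some proper $W$.*

*Proof.* Choose $\mu\in\mathcal P(E)$, and then a proper $W$, such that

$$
\sup_{\eta\in\mathcal H}\int f^c_\eta\,d\mu+\int W\,d\mu<\ell.\tag{3.1}
$$

Fix $j\ge\ell$ and put $U=W\wedge j$. Take $\chi\in C_c^\infty(E)$ with $0\le\chi\le1$ and $\chi=1$ on $E_j$, and set

$$
G(x,S)=\tfrac12\chi(x)\operatorname{Tr}(c(x)S)+(1-\chi(x))F(x,S).
$$

This operator is convex and positively homogeneous in $S$. On compact sets it is uniformly elliptic and Hölder continuous in $x$. By [20, Theorem 1.1], it has on each $E_m$ a principal eigenpair:

$$
G(x,D^2u_m)+(\ell_m-U)u_m=0,\quad u_m>0\quad\text{in }E_m,\qquad u_m=0\quad\text{on }\partial E_m .
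$$

Here $u_m\in C(\bar E_m)$, and $\ell_m$ is nonincreasing in $m$. Interior $C^{2,\beta}$ estimates hold by [6, Theorems 6.6 and 8.1].

Suppose $\ell_m\ge\ell$ for all $m$, and normalize $u_m(x_0)=1$. By these estimates and Harnack's inequality [20, Theorem 3.6], a subsequence converges to some $\eta\in C^2_+(E)$ with $G(x,D^2\eta)\le(U-\ell)\eta$. Since $U$ is bounded and $G=F$ outside a compact set, $\eta\in\mathcal H$. Since $L^c\eta\le G(x,D^2\eta)$, we have $f^c_\eta\ge\ell-W$. This contradicts (3.1).

We may therefore fix $m$ with $\ell_m<\ell$ and $\{W\le\ell\}\subset E_m$. For small $\delta>0$, the function $v=u_m-\delta$ is positive somewhere, and

$$
G(x,D^2v)+(\ell-U)v=(\ell-\ell_m)u_m-\delta(\ell-U)>0\quad\text{in }E_m .
$$

Let $\delta'>0$ be the minimum of this expression on the compact set $K=\{v\ge0\}\subset E_m$.

For each $x\in E$, choose a matrix $A_x$ with eigenvalues in $(\theta(x),\Theta(x))$. For $x\in K$, require also that $\frac12\operatorname{Tr}(A_xD^2v(x))>F(x,D^2v(x))-\delta'$. These conditions persist on a neighborhood of $x$, which we take disjoint from $K$ if $x\notin K$. A partition of unity gives a smooth $b\in\mathcal C$ with $L^bv\ge F(x,D^2v)-\delta'$ on $K$.

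Then $a=\chi c+(1-\chi)b$ belongs to $\mathcal C$, equals $c$ on $E_j$, and satisfies $(L^a-U+\ell)v\ge0$ on $K$. By (F3), $\lambda_m(a,U)\le\ell$. ∎

A change on a set of small measure has little effect on these eigenvalues, however the covariance is continued far out.

**Lemma 3.2.** *Let $c\in\mathcal C$, $n\in\mathbb N$, $\varepsilon>0$, and let $W$ be proper. There is $\delta>0$ such that, if $\tilde c\in\mathcal C$ and $\{\tilde c\ne c\}$ is a subset of $E_n$ of measure less than $\delta$, then*

$$
\Lambda_W(\tilde c)\le\Lambda_W(c)+\varepsilon,\qquad|\lambda_m(\tilde c,0)-\lambda_m(c,0)|\le\varepsilon\quad\text{for all }m\ge n+2 .
$$

*Proof.* Let $a\in\mathcal C$ equal $c$ on $E_{n+2}$, and put $\tilde a=a+\tilde c-c\in\mathcal C$. Let $U=0$, or $U=W\wedge j$ with $j\ge\sup_{E_{n+2}}W$. Both claims follow if we prove

$$
|\lambda_m(\tilde a,U)-\lambda_m(a,U)|\le\varepsilon\qquad(m\ge n+2)\tag{3.2}
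$$

with $\delta$ independent of $a,j,m$. The constants $C$ below do not depend on $a,j,m,\tilde c$.

Let $\lambda=\lambda_m(a,U)$, with eigenfunction $\varphi$ normalized by $\varphi(x_0)=1$. We have $0<\lambda\le\lambda_1(c,W)$. The Harnack and Schauder estimates in $E_{n+2}$ thus give $\varphi\ge1/C$ and $|D^2\varphi|\le C$ on $\bar E_{n+1}$. Solve

$$
L^{\tilde a}w=(L^a-L^{\tilde a})\varphi\quad\text{in }E_{n+1},\qquad w=0\quad\text{on }\partial E_{n+1}.
$$

The Aleksandrov estimate [13, Theorem 9.1] gives $|w|\le C\delta^{1/d}$. Its constant depends on $\tilde a$ only through the ellipticity bounds.

Fix $\chi\in C_c^\infty(E_{n+1})$ equal to one near $\bar E_n$. Since $L^cw=0$ in $E_{n+1}\setminus\bar E_n$, interior estimates give $|\nabla w|\le C\delta^{1/d}$ on the support of $\nabla\chi$. The function $u=\varphi+\chi w$ satisfies

$$
(L^{\tilde a}-U+\lambda)u=\nabla\chi\cdot c\nabla w+wL^c\chi+(\lambda-U)\chi w .
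$$

The right side vanishes outside $E_{n+1}$ and is bounded by $C\delta^{1/d}$. For small $\delta$, therefore, $u>0$ and $|(L^{\tilde a}-U+\lambda)u|\le\varepsilon u$ in $E_m$. As $u=0$ on $\partial E_m$, (F3) gives (3.2). ∎

### 3.3. A bound for all strategies

**Proposition 3.2.** *Let $d\ge2$, $\pi\in\mathcal V$, $c_0\in\mathcal C$ and $\varepsilon>0$. There are $c\in\mathcal C$ and $\mathbb P\in\Pi^c$ such that*

$$
\mathrm{Leb}\{c\ne c_0\}\le\varepsilon,\qquad|\lambda^{*,c}-\lambda^{*,c_0}|\le\varepsilon,\qquad g(\pi;\mathbb P)\le\hat\lambda^{c_0}+\varepsilon .
$$

*Proof.* Put $\ell=\hat\lambda^{c_0}+\varepsilon$. By Lemma 3.1, there is a proper $W$ with $\Lambda_W(c_0)<\ell$. Choose $n_0$ such that $D=E_{n_0}$ contains $\{W\le4\ell\}$, and put $C_0=2\ell+2+\sup_DW$.

We construct $c_k\in\mathcal C$, strictly increasing integers $n_k$, times $T_k\ge T_{k-1}+1$, and consistent probabilities $\mathbb P_k$ on $\mathcal B_{T_k}$. We start from $T_0=0$ and $X_0=x_0$. For $k\ge0$ we require:

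- **(a)** $\Lambda_W(c_k)<\ell$.
- **(b)** $\mathbb P_k\ll\mathbb Q^{c_k}$, and $\mathbb P_k$-a.s. $X_{[0,T_k]}\subset E_{n_k}$ and $X_{T_k}\in D$.

For $k\ge1$ we also require:

- **(c)** $\mathbb P_k[V^\pi_{T_k}>e^{\ell T_k}]\le1/2$.
- **(d)** $\mathbb E^{\mathbb P_k}[W(X_t)\wedge k]\le C_0$ for $T_{k-1}\le t\le T_k$.
- **(e)** The set $\{c_k\ne c_{k-1}\}$ is disjoint from $E_{n_{k-1}}$ and has measure at most $2^{-k}\varepsilon$. Moreover, $|\lambda_m(c_k,0)-\lambda_m(c_{k-1},0)|\le2^{-k}\varepsilon$ for $m\ge n_k$.

Stochastic integrals are preserved by absolutely continuous changes of measure. The wealth in (c) may thus be computed under any $\mathbb Q^a$, $a\in\mathcal C$, that dominates $\mathbb P_k$. Suppose stage $k$ is complete, and write $T=T_k$.

*Step 1: A long period of low growth.* Take an integer $j>\max\{n_k,k,4\ell\}$ and put $U=W\wedge j$. By (a), there are $m\ge j$ and $a\in\mathcal C$, equal to $c_k$ on $E_j$, with $\lambda:=\lambda_m(a,U)<\ell$. Let $\varphi$ be the eigenfunction.

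Lemma A.1 provides a stationary diffusion in $E_m$ whose marginal density $\nu$ satisfies $\int U\nu\le\ell$. Since $U\ge4\ell$ outside $D$, we have $\int_D\nu\ge3/4$. For any $S>0$, the probability $q$ that this diffusion is in $D$ at both times $0$ and $S$ is therefore at least $1/2$.

Let $p(x,y)$ be the time-one transition density of the $L^a$-diffusion killed on leaving $D$. By (b) and (F1), $\mathbb P_k$ has a density $Z_k$ with respect to $\mathbb Q^a$. Put $T'=T+1+S$ and $Y_t=X_{T+1+t}$ for $0\le t\le S$. Define

$$
Z'=Z_k\,1_{\{X_{[T,T+1]}\subset D\}}\frac{\nu(Y_0)}{p(X_T,Y_0)},
$$

$$
Z=\frac{Z'}{q}\,\frac{\varphi(Y_S)}{\varphi(Y_0)}\,e^{\int_0^S(\lambda-U(Y_t))dt}\,1_{\{Y_{[0,S]}\subset E_m,\ Y_S\in D\}} .
$$

By the Markov property, $\mathsf R=Z\cdot\mathbb Q^a$ is a probability on $\mathcal B_{T'}$ that extends $\mathbb P_k$. Under $\mathsf R$, the process $Y$ is independent of $\mathcal B_T$. Its law is that of the stationary diffusion conditioned to start and end in $D$. In particular, $\mathbb E^{\mathsf R}U(Y_t)\le2\ell$ for all $t$.

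The variable $Z'$ is $\mathbb Q^a$-integrable and does not depend on $S$, and $\mathsf R\le2Z'\cdot\mathbb Q^a$ on $\mathcal B_{T+1}$. Hence $\mathsf R[Z'>K]\le1/16$ for some $K$ independent of $S$. As $\varphi$ is bounded away from zero on $D$, we also have $Z\le CZ'e^{\lambda S}$ with $C$ independent of $S$. By (2.1),

$$
\mathsf R[V^\pi_{T'}>16CKe^{\lambda S}]\le1/8 .
$$

Since $\lambda<\ell$, we can fix $S$ so large that $B=\{V^\pi_{T'}>e^{\ell T'}\}$ has $\mathsf R[B]\le1/8$.

*Step 2: Confining the paths.* Apply Lemma 3.2 to $c_k$, with $n=m+1$ and a tolerance smaller than both $2^{-k-1}\varepsilon$ and $\ell-\Lambda_W(c_k)$. Let $\delta\le2^{-k-1}\varepsilon$ be the resulting number.

The range of $Y$ is a.s. Lebesgue null, by Lemma A.1. Lemma A.2 therefore gives a compact set $\Gamma\subset\bar E_m$ with $\mathrm{Leb}(\Gamma)<\delta$, and a probability $\mathbb P_{k+1}=h(Y)\cdot\mathsf R$, such that

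$$
\mathbb P_{k+1}[Y_{[0,S]}\subset\Gamma]=1,\qquad\sup_t\mathbb E^{\mathbb P_{k+1}}U(Y_t)\le2\ell+2,\qquad\mathbb P_{k+1}[B]\le\tfrac12 .
$$

Because $Y$ is independent of $\mathcal B_T$ under $\mathsf R$, the measure $\mathbb P_{k+1}$ still extends $\mathbb P_k$. With $T_{k+1}=T'$, conditions (c) and (d) hold.

*Step 3: Changing the covariance near $\Gamma$.* Choose $\chi\in C_c^\infty(E_{m+1})$ with $0\le\chi\le1$, equal to one near $\Gamma$, and with support of measure less than $\delta$. Put

$$
c_{k+1}=\chi a+(1-\chi)c_k,\qquad n_{k+1}=m+3 .
$$

Then $c_{k+1}=c_k=a$ on $E_j$, and the choice of $\delta$ gives (a) and (e). Under $\mathbb P_{k+1}$, the path stays in the union of $E_j$ and the interior of $\{\chi=1\}$. On this open set $c_{k+1}=a$, so (F1) gives (b). This completes the induction.

*Step 4: Passing to the limit.* By (e), there is $c\in\mathcal C$ with $c=c_k$ on $E_{n_k}$ for every $k$. It satisfies $\mathrm{Leb}\{c\ne c_0\}\le\varepsilon$ and $|\lambda_{n_k}(c,0)-\lambda_{n_k}(c_0,0)|\le\varepsilon$. By (F4), $|\lambda^{*,c}-\lambda^{*,c_0}|\le\varepsilon$.

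The consistent laws $\mathbb P_k$ extend to a probability $\mathbb P$ on $C([0,\infty),E)$. It is locally absolutely continuous with respect to $\mathbb Q^c$, by (b) and (F1). For $t\le T_k$ we have $X_t\in E_{n_k}$, and for $t\ge T_k$ condition (d) gives $\mathbb P[W(X_t)\ge k]\le C_0/k$. Thus $\mathbb P\in\Pi^c$. Finally, (c) gives $g(\pi;\mathbb P)\le\ell$. ∎

Call $\mathcal D\subset\mathcal C$ *open* if it is open for the extended metric

$$
\mathrm{Leb}\{c\ne\tilde c\}+|\lambda^{*,c}-\lambda^{*,\tilde c}| .
$$

Examples are $\mathcal C$, the sets $\{c:\mathrm{Leb}\{c\ne c_0\}<\varepsilon\}$, and the sets $\{c:\lambda^{*,c}>\lambda\}$.

**Theorem 3.1.** *Under Assumption 2.1, the following hold.*

*(i) For all $c\in\mathcal C$ and $\mathbb P\in\Pi^c$, we have $g(\hat\pi;\mathbb P)\ge\hat\lambda^c$ and $\lambda^*\le\hat\lambda^c\le\lambda^{*,c}$.*

*(ii) If $d\ge2$ and $\mathcal D\subset\mathcal C$ is nonempty and open, then*

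$$
\sup_{\pi\in\mathcal V}\ \inf_{c\in\mathcal D}\ \inf_{\mathbb P\in\Pi^c}g(\pi;\mathbb P)=\inf_{c\in\mathcal D}\hat\lambda^c,
$$

*and $\hat\pi$ attains the supremum.*

*(iii) If $d\ge2$, a universal strategy exists if and only if $\hat\lambda^c=\lambda^{*,c}$ for every $c\in\mathcal C$.*

*Proof.* Part (i) follows from Proposition 3.1 and (2.3). It gives one inequality in (ii) and the sufficiency in (iii). For the other inequality, apply Proposition 3.2 at each $c_0\in\mathcal D$ and let $\varepsilon\downarrow0$. For the necessity, suppose $\hat\lambda^{c_0}<\lambda^{*,c_0}$ and apply Proposition 3.2 with $2\varepsilon<\lambda^{*,c_0}-\hat\lambda^{c_0}$. ∎

**Remark 3.1.** Optimality has to be stated over neighborhoods, because by (2.3) a strategy can be tailored to any one covariance. If the supremum in (ii) is taken after the model is chosen, the value becomes $\inf_{\mathcal D}\lambda^{*,c}$. In the setting of [2], the two values agree for $\mathcal D=\mathcal C$. Example 4.1 shows that they can differ for a subfamily.

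## 4. Relation between $\hat\lambda^c$ and $\lambda^{*,c}$

### 4.1. Conditions for equality

Let $\mathcal K$ be the set of $\eta\in C^2_+(E)$ with $D^2\eta\le0$ outside some compact subset of $E$. It does not depend on the bounds, and $\mathcal K\subset\mathcal H$. It is the union of the sets

$$
\mathcal K_j=\{\eta\in C^2_+(E):D^2\eta\le j\eta1_{E_j}I\},
$$

which satisfy the hypothesis of Proposition 3.1 for every covariance.

**Lemma 4.1.** *Let $c$ be a covariance and $\mathcal G=\mathcal K$, or let $c\in\mathcal C$ and $\mathcal G=\mathcal H$. Suppose $\psi:E\to(0,1]$ is a uniform limit of functions $\psi_j\in\mathcal G$ with $L^c\psi_j\le M\psi_j$, for a fixed $M\ge0$. If $\psi(X_{\zeta_n})\to0$ $\mathbb Q^c$-a.s., then $\lambda^c(\mathcal G)\ge\lambda^{*,c}$.*

*Proof.* Let $\xi$ have mean one and a smooth density supported in $[1/2,2]$, and put $\Psi(s,t)=\mathbb E\min(s,\xi t)$. On $(0,\infty)^2$, this function is smooth, concave, nondecreasing and homogeneous of degree one. It equals $s$ if $s\le t/2$, and $t$ if $s\ge2t$.

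Fix $i$ and scale $\eta^c$ so that $\eta^c\le\psi/8$ on $E_i$. Given $\delta>0$, choose $j$ and $n>i+1$ with $|\psi_j-\psi|\le\delta$ and $\mathbb E^{\mathbb Q^c}\psi(X_{\zeta_n})\le\delta$. Solve $L^cu=0$ in $E_n$ with $u=3\psi_j$ on $\partial E_n$. Then $u>0$ and $u(x_0)\le6\delta$. Harnack's inequality in $E_{i+1}$ gives $u\le C_i\delta$ on $E_i$. Define

$$
\eta=\Psi(\eta^c+u,\psi_j)\ \text{ in }E_n,\qquad\eta=\psi_j\ \text{ in }E\setminus E_n .
$$

Near $\partial E_n$ we have $\eta=\psi_j$, so $\eta\in\mathcal G$. In $E_n$, concavity and Euler's identity give

$$
L^c\eta\le\partial_s\Psi\,L^c(\eta^c+u)+\partial_t\Psi\,L^c\psi_j\le M\psi_j\,\partial_t\Psi\le M\eta .
$$

Thus $f^c_\eta\ge-M$ on $E$. For small $\delta$, we have $\eta=\eta^c+u$ on $E_i$, and there $f^c_\eta=\lambda^{*,c}\eta^c/(\eta^c+u)$. Letting $\delta\downarrow0$, we obtain for every $\mu\in\mathcal P(E)$

$$
\sup_{\eta\in\mathcal G}\int f^c_\eta\,d\mu\ge\lambda^{*,c}\mu(E_i)-M\mu(E\setminus E_i).
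$$

Now let $i\to\infty$. ∎

On $\mathbb R^d$ we will use $h_\beta=(1+r^2)^{-\beta}$, where $r=|x|$ and $\beta>0$. With $z=r^2/(1+r^2)$, the tangential and radial eigenvalues of its Hessian are

$$
-\frac{2\beta h_\beta}{1+r^2}\quad(d-1\text{ times}),\qquad\frac{2\beta h_\beta}{1+r^2}\big(2(\beta+1)z-1\big).\tag{4.1}
$$

**Proposition 4.1.** *If $E$ is convex and contains no plane, then $\lambda^c(\mathcal K)\ge\lambda^{*,c}$ for every covariance $c$. In addition, $\hat\lambda^c=\lambda^{*,c}$ for all $c\in\mathcal C$ in each of the following cases:*

*(a) $E\ne\mathbb R^d$ is convex and $\Theta/\theta$ is bounded;*

*(b) $E=\mathbb R^d$ and $\sup\Theta/\theta<d-1$;*

*(c) $E=\mathbb R^d$ and $\Theta/(1+|x|^2)$ is bounded.*

*Proof.* If $E=\mathbb R$, positive concave functions are constant, so $\lambda^{*,c}=0$ and there is nothing to prove.

Let $E\ne\mathbb R^d$ be convex. Then $\psi=\min\{1,\operatorname{dist}(\cdot,\partial E)\}$ is an infimum of affine functions, and extends to a concave $1$-Lipschitz function on $\mathbb R^d$. Mollifying it and adding small constants gives smooth positive concave functions converging uniformly to $\psi$ on $E$. By Lemma 4.1, the first assertion and (a) will follow once we show that $\psi(X_{\zeta_n})\to0$ under $\mathbb Q^c$.

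After a rotation, $E=\mathbb R^k\times E'$, where $k<d$ and $E'$ contains no line. Write $X=(Y,Z)$ accordingly. The gradients of the affine functions that are positive on $E'$ span $\mathbb R^{d-k}$. Positive local martingales converge, so $Z_t$ has a limit $Z_\zeta\in\bar E'$ as $t\uparrow\zeta$, and $\operatorname{Tr}\langle Z\rangle_\zeta<\infty$. We must show that the event $\{Z_\zeta\in E'\}$ is null.

On this event, $Z$ stays in a compact set $K'\subset E'$. Since $X$ leaves every $E_n$, we must have $k\ge1$ with $Y$ unbounded, and hence $\operatorname{Tr}\langle Y\rangle_\zeta=\infty$. In case (a) this contradicts $\operatorname{Tr}\langle Z\rangle_\zeta<\infty$. If $E$ contains no plane, then $k=1$, and the recurrence of one-dimensional Brownian motion gives $\int_0^\zeta1_{\{|Y|\le1\}}d\langle Y\rangle=\infty$. As $c$ is uniformly elliptic on $[-1,1]\times K'$, we reach the same contradiction.

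In case (b), choose $\beta$ with $(2\beta+1)\sup\Theta/\theta\le d-1$. Then $F(x,D^2h_\beta)\le0$ by (4.1). In case (c), (4.1) shows that $h_\beta\in\mathcal H$ for every $\beta$. In both cases, apply Lemma 4.1 with $\psi_j=\psi=h_\beta$. ∎

### 4.2. Examples with a gap

For a bounded, positive semidefinite matrix field $A$ with compact support in $E$, put

$$
J(A,\eta)=-\int\frac{\operatorname{Tr}(AD^2\eta)}{\eta}\,dx,\qquad J(A)=\sup_{\eta\in C^2_+(E)}J(A,\eta).
$$

With $\phi=\log\eta$, we have $D^2\eta/\eta=D^2\phi+\nabla\phi\nabla\phi^\top$. Suppose $A\ge0$ is locally bounded with zero distributional divergence, and $\chi$ is Lipschitz with compact support. Integrating by parts and completing the square gives

$$
J(\chi^2A,\eta)=\int\big(2\chi\nabla\chi\cdot A\nabla\phi-\chi^2\nabla\phi\cdot A\nabla\phi\big)\le\int\nabla\chi\cdot A\nabla\chi.\tag{4.2}
$$

**Lemma 4.2.** *Let $c\in\mathcal C$ and let $\rho$ be a probability density on $E$. Let $\rho_n\ge0$ be bounded with compact support in $E$, and let $a_n$ be measurable with $\theta I\le a_n\le\Theta I$. Suppose that $\int\rho_n\to1$, and that on each compact set $(\rho_n,a_n)=(\rho,c)$ for all large $n$. Then*

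$$
\hat\lambda^c\le\tfrac12\limsup_nJ(\rho_na_n).
$$

*Proof.* Let $\eta\in\mathcal H_j$, so that $\frac12\operatorname{Tr}(a_nD^2\eta)\le j\eta$. For fixed $i$ and large $n$,

$$
\int_{E_i}f^c_\eta\,\rho\le\tfrac12J(\rho_na_n)+j\Big(\int_E\rho_n-\int_{E_i}\rho\Big).
$$

Let $n\to\infty$, then $i\to\infty$, and take $\mu=\rho\,dx$ in the definition of $\hat\lambda^c$. ∎

**Proposition 4.2.** *Let $E=\mathbb R^d$, $d\ge2$, $\theta=(1+|x|^2)^{p/2}$ and $\Theta=\kappa\theta$ with $\kappa>1$. If $p>2$ and $\kappa\ge d-1$, then some smooth $c\in\mathcal C$ has $\hat\lambda^c=0<\lambda^{*,c}$.*

*Proof.* Choose $N\in(2,3]$ with $N<p$ such that $\tau_\infty=(N-1)/(d-1)$ lies in $[1/\kappa,\kappa]$. Any $N$ close enough to $2$ will do. Let $\tau(r)$ be smooth and monotone, equal to $1$ for $r\le1/2$ and to $\tau_\infty$ for $r\ge1$. With $e=x/r$, put

$$
B_\tau=ee^\top+\tau(I-ee^\top),\qquad\kappa_0=1/\min\{1,\tau_\infty\},\qquad c=\kappa_0\theta B_\tau .
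$$

Then $c\in\mathcal C$, and (4.1) gives

$$
f^c_{h_\beta}=\frac{\beta\kappa_0\theta}{1+r^2}\big[1+(d-1)\tau-2(\beta+1)z\big].\tag{4.3}
$$

The quantity $1+(d-1)\tau$ is at least $2$ everywhere and equals $N$ for $r\ge1$. Also $z\le1/2$ for $r\le1$. For $\beta=(N-2)/4$, the right side of (4.3) is therefore bounded below by a positive constant. By (F3) and (F4), $\lambda^{*,c}>0$.

For radial $u$, we have $\operatorname{div}(uB_\tau)=\big(u'+(d-1)(1-\tau)u/r\big)e$. This vanishes for

$$
u(r)=u(0)\exp\Big(-(d-1)\int_0^r\frac{1-\tau(s)}{s}\,ds\Big),
$$

which is a multiple of $r^{N-d}$ for $r\ge1$. As $N<p$, we can choose $u(0)$ so that $\rho=u/(\kappa_0\theta)$ is a probability density. Note that $\rho c=uB_\tau$.

For $n\ge1$, let $(\tilde\rho_n,a_n)=(\rho,c)$ on $\{r<n\}$. On $\{r\ge n\}$, put

$$
a_n=(d-1)\theta B_{1/(d-1)},\qquad\tilde\rho_n=\frac{u(n)(r/n)^{2-d}}{(d-1)\theta}.
$$

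Since $\kappa\ge d-1$, the field $a_n$ respects the bounds. The field $\tilde\rho_na_n$ is divergence free on both sides of $\{r=n\}$, and its normal component is continuous. It is therefore divergence free on $\mathbb R^d$. Moreover, $\int_{r\ge n}\tilde\rho_n=O(n^{N-p})\to0$.

Let $\chi_n$ equal $1$ for $r\le n$, equal $\log(R_n/r)/\log(R_n/n)$ for $n\le r\le R_n$, and vanish beyond. Put $\rho_n=\chi_n^2\tilde\rho_n$. By (4.2),

$$
J(\rho_na_n)\le\frac{Cn^{N-2}}{\log(R_n/n)},
$$

which tends to zero if $R_n$ grows fast enough. Lemma 4.2 gives $\hat\lambda^c=0$. ∎

**Proposition 4.3.** *Suppose $E$ is not convex, or contains a plane. For each $\varepsilon>0$, there are smooth bounds $\theta<\Theta$ and a smooth $c\in\mathcal C$ with $\lambda^{*,c}\ge1$ and $\hat\lambda^c\le\varepsilon$.*

*Proof.* The nonconvex case is proved in Appendix B. Let $E$ be convex and contain a plane. Multiplying $c,\theta,\Theta$ by a constant multiplies both rates by that constant, so it suffices to make $\hat\lambda^c/\lambda^{*,c}$ small. For $d=2$, Proposition 4.2 does this.

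For $d\ge3$, rotate so that $E=\mathbb R^2\times E'$, with points $(y,y')$. Take $c_2,\rho,\rho_n,a_n$ from the preceding proof in dimension two, with $p=4$ and $\kappa=2$. Fix $\omega\in C_c^\infty(E')$ with $\int\omega^2=1$. For $\delta\in(0,1)$, put

$$
c=\operatorname{diag}(c_2(y),\delta I),\qquad\theta=\delta,\qquad\Theta=2(1+|y|^2)^2 .
$$

The function $h_\beta(y)$ gives a positive lower bound for $\lambda^{*,c}$ that does not depend on $\delta$. Apply Lemma 4.2 with the densities $\rho_n(y)\omega(y')^2$ and the matrices $\operatorname{diag}(a_n(y),\delta I)$. By Fubini's theorem, and (4.2) in the variable $y'$, it gives $\hat\lambda^c\le\frac\delta2\int|\nabla\omega|^2$. Now take $\delta$ small. ∎

### 4.3. Application

**Theorem 4.1.** *For a domain $E\subseteq\mathbb R^d$, the following are equivalent.*

*(i) $E$ is convex and contains no plane.*

*(ii) One strategy $\pi$, admissible for every covariance, satisfies $g(\pi;\mathbb P)\ge\lambda^{*,c}$ for every covariance $c$ and every $\mathbb P\in\Pi^c$.*

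*(iii) A universal strategy exists for each pair of bounds satisfying Assumption 2.1.*

*If (i) fails, then for each $\varepsilon>0$ there are smooth bounds with the following property: for every $\pi\in\mathcal V$, some $c\in\mathcal C$ and $\mathbb P\in\Pi^c$ have $\lambda^{*,c}\ge1$ and $g(\pi;\mathbb P)\le\varepsilon$.*

*Proof.* Proposition 3.1 with $\mathcal G=\mathcal K$ and Proposition 4.1 show that (i) implies (ii). Clearly (ii) implies (iii).

If (i) fails, then $d\ge2$. Let $\varepsilon<1$. After scaling, Proposition 4.3 gives bounds and $c_0\in\mathcal C$ with $\lambda^{*,c_0}\ge2$ and $\hat\lambda^{c_0}\le\varepsilon/2$. Proposition 3.2, with tolerance $\varepsilon/2$, proves the last assertion. In particular, (iii) fails. ∎

**Theorem 4.2.** *Let $E=\mathbb R^d$, $d\ge2$, $\theta=(1+|x|^2)^{p/2}$ and $\Theta=\kappa\theta$, where $p\in\mathbb R$ and $\kappa>1$. A universal strategy exists if and only if $p\le2$ or $\kappa<d-1$. In the remaining case, there is $\gamma>0$ such that $\mathcal D=\{c\in\mathcal C:\lambda^{*,c}>\gamma\}$ is nonempty and*

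$$
\sup_{\pi\in\mathcal V}\ \inf_{c\in\mathcal D}\ \inf_{\mathbb P\in\Pi^c}g(\pi;\mathbb P)=0 .
$$

*Proof.* Combine Theorem 3.1 with Proposition 4.1(b), (c) and Proposition 4.2. ∎

**Example 4.1.** Take $d=3$, $p=4$ and $c_0=(1+|x|^2)^2I$. This is the case $N=3$ in the proof of Proposition 4.2. Formula (4.3) with $\beta=1/2$ gives $\lambda^{*,c_0}\ge3/2$. Hence $\hat\lambda^{c_0}\ge3/2$ for $\kappa<2$, whereas $\hat\lambda^{c_0}=0$ for $\kappa\ge2$.

Suppose the investor is told only that $c\in\mathcal C$ and $\lambda^{*,c}>1$. For $\kappa<2$, she can guarantee growth rate $1$ in all stable models. For $\kappa\ge2$, she cannot guarantee any positive rate, although she observes the covariance exactly along the price path. This market satisfies all the assumptions of [2].

**Remark 4.1.** The bounds in the last part of Theorem 4.1 need not have a bounded ratio. By Proposition 4.1(a), $\mathbb R^d$ is the only convex domain on which universality can fail with $\Theta/\theta$ bounded.

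## Appendix A: Two lemmas needed for Proposition 3.2

**Lemma A.1.** *Let $\lambda=\lambda_m(a,U)$ and $\varphi$ be as in (F2). The densities*

$$
\frac{\varphi(X_t)}{\varphi(x)}\,e^{\int_0^t(\lambda-U(X_s))ds}\,1_{\{t<\zeta_m\}}
$$

*with respect to $\mathbb Q^a_x$, $x\in E_m$, define a diffusion in $E_m$. It has an invariant probability density $\nu$ with $\int U\nu\le\lambda$. If $d\ge2$, its range is almost surely Lebesgue null.*

*Proof.* By Itô's formula, the density process is a martingale that vanishes from $\zeta_m$ on. It defines a diffusion that never leaves $E_m$ and has drift $a\nabla\log\varphi$. By (F5) and Scheffé's lemma, this diffusion has transition densities and is strong Feller.

Put $\Phi=U+\frac12\nabla\log\varphi\cdot a\nabla\log\varphi$. The drift of $\log\varphi(X)$ is $\Phi(X)-\lambda$. By localization and monotone convergence,

$$
\mathbb E_x\int_0^t\Phi(X_s)\,ds\le\lambda t+\log\frac{\max\varphi}{\varphi(x)} .
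$$

By (F2), $\Phi$ tends to infinity at $\partial E_m$. The time averages of the marginal laws are thus tight in $E_m$. Any limit point is invariant, hence has a density $\nu$, and $\int U\nu\le\lambda$.

For the last claim, by Fubini's theorem it suffices to show that the $\mathbb Q^a_x$-diffusion does not hit a given point $y\ne x$. After an affine change of variables, $y=0$ and $a(0)=I$. Since $a$ is locally Lipschitz, the function $v=\log\log(1/r)$ satisfies

$$
2L^av\le-\frac1{r^2\log^2r}+\frac{C}{r|\log r|}<0
$$

for small $r>0$. As $v\to\infty$ at the origin, optional stopping and the strong Markov property show that the origin is not hit. ∎

**Lemma A.2.** *Under a probability $\mathsf R$, let $(Y_t)_{0\le t\le S}$ be a continuous process in a compact set $K\subset\mathbb R^d$, whose range is a.s. Lebesgue null. Let $U\in C(K)$ satisfy $\sup_t\mathbb E^{\mathsf R}U(Y_t)\le C$, and let $B$ be an event with $\mathsf R[B]\le1/8$. For each $\delta>0$, there are a compact $\Gamma\subset K$ with $\mathrm{Leb}(\Gamma)<\delta$ and a probability of the form $\mathsf R'=h(Y)\cdot\mathsf R$ such that*

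$$
\mathsf R'[Y_{[0,S]}\subset\Gamma]=1,\qquad\sup_t\mathbb E^{\mathsf R'}U(Y_t)\le C+2,\qquad\mathsf R'[B]\le\tfrac12 .
$$

*Proof.* On an auxiliary space, take independent copies $Y^1,\dots,Y^N$ of $Y$. By the law of large numbers in $C[0,S]$, we can fix $N$ so that

$$
\sup_t\frac1N\sum_{i=1}^NU(Y^i_t)\le C+1\tag{A.1}
$$

with probability greater than $3/4$.

Let $\Gamma$ be the set of points of $K$ within distance $r$ of the union of the $N$ ranges. That union is a.s. compact and null. For small $r$, therefore, $\mathrm{Leb}(\Gamma)<\delta$ with probability greater than $3/4$. We also take $r$ so small that $|U(x)-U(y)|\le1$ whenever $|x-y|\le r$.

Partition $C([0,S],K)$ into countably many Borel sets of diameter at most $r$. Let $O_i$ be the cell containing $Y^i$; almost surely, it has positive probability under the law of $Y$. Put

$$
\mathsf R'=\frac1N\sum_{i=1}^N\mathsf R[\,\cdot\mid Y\in O_i].
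$$

The mean of $\mathsf R'[B]$ over the auxiliary space is $\mathsf R[B]$. By Markov's inequality, $\mathsf R'[B]\le1/2$ with probability at least $3/4$.

Fix an outcome for which all three events occur. Under the $i$th conditional measure, $Y$ is uniformly within $r$ of $Y^i$. It therefore stays in $\Gamma$, and (A.1) gives the bound on $U$. ∎

## Appendix B: Proof of Proposition 4.3 for nonconvex domains

We concentrate a matrix field along a segment that meets $\partial E$. Near the boundary, it can be moved at little cost onto neighboring segments that lie inside $E$. Throughout, $\eta\in C^2_+(E)$ is arbitrary and $\phi=\log\eta$.

*Step 1: A segment and a supersolution.* The set of pairs $(x,y)\in E\times E$ with $[x,y]\subset E$ is open, nonempty, and not all of $E\times E$. By connectedness, it is not closed in $E\times E$. Hence there is an affine map $\gamma:[0,1]\to\mathbb R^d$, with endpoints in $E$ and range not contained in $E$, that is a uniform limit of affine maps with range in $E$.

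Let $O=\gamma^{-1}(E)$, and let $s_0\in(0,1)$ be the first point outside $O$. Choose coordinates so that $\gamma(s_0)=0$ and $\gamma$ runs along the first axis. On $\mathbb R^d\setminus\{0\}\supset E$, put

$$
h(x)=|x|^{1/2}\exp(x_1^2/|x|^2).
$$

On the first axis,

$$
D^2h=-\frac h{x_1^2}\operatorname{diag}\big(\tfrac14,\tfrac32,\dots,\tfrac32\big).
$$

Thus the open set $E^-=\{x\in E:D^2h(x)<0\}$ contains $\gamma(O)$. By homogeneity, $x\cdot D^2h\,x=-h/4$. For a small constant $t_0>0$, the positive definite field $B=xx^\top+t_0|x|^2I$ therefore satisfies $\operatorname{Tr}(BD^2h)<0$ on all of $E$.

*Step 2: Fields along nearby segments.* Fix $\sigma\in C_c^\infty(0,1)$ equal to one near $s_0$. Choose smooth functions $0=\omega_0\le\omega_1\le\dots\le1$ on $[0,1]$, with compact supports in $O$, such that $\omega_k=1$ on any given compact subset of $O$ for large $k$. Put

$$
I_k=\operatorname{supp}\omega_k\cap\operatorname{supp}(1-\omega_{k-1}),\qquad q_k=(\omega_k'\sigma^2)' .
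$$

Both $q_k$ and $\omega_k-\omega_{k-1}$ are supported in $I_k$. Choose $w_k\downarrow0$ such that the closed $2w_k$-neighborhood $N_k$ of $\gamma(I_k)$ lies in $E^-$. Each compact subset of $E$ meets only finitely many $N_k$.

Let $\xi$ have a smooth density supported in the unit ball. Take decreasing numbers $\delta_k\in(0,w_k)$ with $2\delta_k\|q_k\|_{L^1}<2^{-k}w_k$. By Step 1, there are affine maps $\gamma_k$ and radii $r_k>0$ such that

$$
\Gamma_k(s)=\gamma_k(s)+r_k\xi
$$

takes values in a compact subset of $E$ and satisfies $|\Gamma_k-\gamma|\le\delta_k$.

For smooth $f\ge0$ on $[0,1]$, let $S_k[f]$ be the smooth positive semidefinite field

$$
S_k[f](x)=\gamma_k'\gamma_k'^\top\int_0^1f(s)\sigma(s)^2p_{k,s}(x)\,ds,
$$

where $p_{k,s}$ is the density of $\Gamma_k(s)$. With $\phi_k=\phi\circ\Gamma_k$, integration by parts gives

$$
\begin{aligned}
J(S_k[f],\eta)&=-\mathbb E\int f\sigma^2\big(\phi_k''+(\phi_k')^2\big)\\
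&=\mathbb E\int\Big[f\big(2\sigma\sigma'\phi_k'-\sigma^2(\phi_k')^2\big)+f'\sigma^2\phi_k'\Big]\\
&\le\int f(\sigma')^2-\mathbb E\int(f'\sigma^2)'\phi_k .
\end{aligned}
$$

Write $P_k=S_k[\omega_k-\omega_{k-1}]$, which is supported in $N_k$. Summing the last bound, we get

$$
J\Big(\sum_{k\le n}P_k+S_{n+1}[1-\omega_n],\ \eta\Big)\le\int(\sigma')^2+\sum_{k\le n}\mathbb E\int q_k(\phi_{k+1}-\phi_k).\tag{B.1}
$$

By continuity of $D^2h/h$ near $\gamma(I_k)$, we may take the $\delta_k$ small enough that also

$$
J(P_k,h)\ge\int\frac{(\omega_k-\omega_{k-1})\sigma^2}{4(s-s_0)^2}\,ds-2^{-k}.\tag{B.2}
$$

*Step 3: Absorbing the error terms.* Express $\phi_{k+1}-\phi_k$ as an integral of $\nabla\phi$ along the segment from $\Gamma_k$ to $\Gamma_{k+1}$. Each intermediate point is a translate of $r\xi$, with $r\ge r_k\wedge r_{k+1}$. Hence

$$
\mathbb E\int q_k(\phi_{k+1}-\phi_k)\,ds=\int v_k\cdot\nabla\phi\,dx
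$$

for a smooth vector field $v_k$ that does not depend on $\eta$. It is supported within $\delta_k$ of $\gamma(I_k)$, and $\|v_k\|_{L^1}\le2\delta_k\|q_k\|_{L^1}$. Choose a smooth $b_k\ge|v_k|$, supported within $w_k$ of $\gamma(I_k)$, with $\int b_k\le2^{-k}w_k$. For $e\in\{\pm e_1,\dots,\pm e_d\}$, put $v_{k,e}=(b_k+v_k\cdot e)/2\ge0$. Then $\sum_ev_{k,e}e=v_k$ and $\sum_ev_{k,e}=d\,b_k$.

If $[x-we,x]\subset E$, then

$$
e\cdot\nabla\phi(x)\le\frac1w+\int_0^w\Big(1-\frac tw\Big)^2\,\frac{e\cdot D^2\eta\,e}{\eta}(x-te)\,dt.\tag{B.3}
$$

To see this, put $y(t)=e\cdot\nabla\phi(x-te)$ and $l(t)=1-t/w$. The integral equals

$$
\int_0^wl^2(y^2-y')=y(0)+\int_0^w(ly+l')^2-\frac1w .
$$

Now define the smooth positive semidefinite field

$$
H_k(x)=\sum_eee^\top\int_0^{w_k}\Big(1-\frac t{w_k}\Big)^2v_{k,e}(x+te)\,dt,
$$

which is supported in $N_k$. Multiply (B.3), with $w=w_k$, by $v_{k,e}(x)$, integrate in $x$, and sum over $e$. This gives

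$$
\int v_k\cdot\nabla\phi+J(H_k,\eta)\le d\,2^{-k}.\tag{B.4}
$$

*Step 4: The covariance.* Take $\chi_k\in C_c^\infty(E)$ with locally finite supports, such that the sets $\{\chi_k\ne0\}$ cover $E$. Integration by parts gives

$$
J(\chi_k^2B,\eta)=\int\Big[(2B\nabla\chi_k+\chi_k\operatorname{div}B)\cdot\chi_k\nabla\phi-\chi_k^2\nabla\phi\cdot B\nabla\phi\Big].
$$

Completing the square bounds this above uniformly in $\eta$. After scaling $\chi_k$, we may assume $J(\chi_k^2B)\le2^{-k}$. Put

$$
A=\sum_k\big(P_k+H_k+\chi_k^2B\big),\qquad\rho_0=-\frac{\operatorname{Tr}(AD^2h)}{2h}.
$$

The sum is locally finite, so $A$ is smooth and positive definite. Since $P_k$ and $H_k$ are supported in $E^-$, every summand contributes a nonnegative amount to $\rho_0$, and $\rho_0>0$. As $[0,s_0)\subset O$, (B.2) gives

$$
2\int_E\rho_0\ge\int_O\frac{\sigma^2}{4(s-s_0)^2}\,ds-1=\infty .
$$

Given $\delta>0$, we can therefore choose a smooth probability density $\rho$ with $0<\rho\le\delta\rho_0$. Put $c=\delta A/\rho$. Then $f^c_h=\delta\rho_0/\rho\ge1$, and so $\lambda^{*,c}\ge1$.

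*Step 5: The bounds.* Define

$$
A_n=\sum_{k\le n}(P_k+H_k)+S_{n+1}[1-\omega_n]+\sum_{k\le k_n}\chi_k^2B,
$$

where $k_n\ge n$ is so large that the last sum is positive definite on the supports of the other terms. By (B.1) and (B.4),

$$
J(A_n)\le J_0:=\int(\sigma')^2+d+1 .
$$

On any compact subset of $E$, we have $A_n=A$ for large $n$. Passing to a subsequence, we may assume $A_n=A$ on $E_n$.

For each $n$, the field $A_n$ is positive definite on $\{A_n\ne0\}$, with a bounded ratio of extreme eigenvalues. On the supports of the first two terms, this follows from compactness. Elsewhere, $A_n$ is a multiple of $B$.

Put $\rho_n=\rho$ on $E_n$ and $\rho_n=t_n\operatorname{Tr}A_n$ outside, with $t_n>0$ so small that $\int_{E\setminus E_n}\rho_n\le1/n$. Let $a_n=\delta A_n/\rho_n$ where $A_n\ne0$, and $a_n=c$ elsewhere. Then $\{a_n\ne c\}\subset E\setminus E_n$, and on this set the eigenvalues of $a_n$ lie in a compact subinterval of $(0,\infty)$ depending on $n$.

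Each compact subset of $E$ meets only finitely many of the sets $E\setminus E_n$. Hence there are smooth functions $0<\theta<\Theta$ that bound the eigenvalues of $c$ and of all the $a_n$. For these bounds, Lemma 4.2 gives $\hat\lambda^c\le\delta J_0/2$. Take $\delta=2\varepsilon/J_0$. ∎
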